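# Decoding Node Parsing: A Short Proof of Universal Function Approximation on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Brüel-Gabrielsson's universal approximator on graphs rests on one theorem: subgraphs that receive the same code from the Node Parsing Algorithm are isomorphic. We prove this with a single recursion, which rebuilds a subgraph from its code. The proof drops one of the original hypotheses and gives a stronger conclusion. Short proofs of the existence and approximation theorems follow. The original statement can be read with ordered or with unordered arguments to its merge function. We prove the ordered statement in full. We show that the unordered statement is false for arbitrary sort functions, and prove it for every edge order with a suitable order on nodes.

## 1 Introduction

Standard message-passing networks separate no more graphs than the Weisfeiler–Lehman test [5, 8]. One way past this limit is to give nodes distinct identifiers [4, 6]. The Node Parsing Algorithm (NPA) of Brüel-Gabrielsson [1] creates such identifiers as it inserts edges one at a time, and assigns a code to each connected subgraph that it forms. The main theorem of that paper [1, Theorem 8] gives conditions under which equal codes imply isomorphic subgraphs. Its existence and universal approximation theorems [1, Theorems 9 and 10] build on this.

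The only earlier proof we know is the original. It uses a double induction over two runs, glues isomorphisms of smaller subgraphs, and checks a four-part invariant in two cases. Eight further lemmas then supply functions that meet the hypotheses.

We rename each node by its identifier and show that subgraphs with equal codes become *equal*, so no isomorphism has to be constructed. Viewing a graph as the value of an expression in unions, relabellings and edge insertions is the idea behind clique-width and NLC-width [2, 3, 7]. Undoing injective neural updates by induction is familiar from Xu et al. [8]. Our observation is that an NPA code determines such an expression, including its relabellings.

One point of interpretation matters. In [1] the merge function $r_c$ is declared on ordered tuples, and the two ends of an edge are sorted before it is called. However, the call is written with set braces, and the examples of $r_c$ are symmetric. The two readings are not equivalent, and we treat both.

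This paper contributes: (i) A short proof of the main theorem for ordered arguments and arbitrary sort functions, without its hypothesis comparing different runs. (ii) Short proofs of the existence and approximation theorems. (iii) A five-node counterexample to the unordered reading, and a repair. The statements come first and the Appendix contains the complete proofs, which rely on no cited result.

## 2 Theory

This section (i) fixes notation and (ii) records the one fact about neural networks that we use.

### 2.1 Preliminaries

**Definition 1.** A *graph* is a finite undirected multigraph, loops allowed, with node labels $l(v)\in\mathbb N_+$. We write $G\simeq H$ if some bijection of nodes preserves labels and edge multiplicities, and $[G]$ for the isomorphism class of $G$. Input graphs have node set $\{1,\dots,n\}$ for some $n$, and form the set $\mathcal G$. Those with $|V|+|E|+\max l\le b$ form the finite set $\mathcal G_b$.

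**Definition 2** (following [1]). An encoding is *iso-injective* if any two graphs that receive the same code are isomorphic.

**Definition 3.** If $f$ is injective on $V(S)$, the *renaming* $f(S)$ is the graph obtained by replacing each node $v$ with $f(v)$, keeping its label and its edges. Thus $f(S)\simeq S$. We write $S+\{u,w\}$ for $S$ with one more edge between $u$ and $w$. We only take unions of graphs that are disjoint or equal, with $S\cup S=S$.

### 2.2 Networks on Discrete Sets

The following standard interpolation fact is needed only in Section 3.4.

**Lemma 1.** *Let every point of $X\subset\mathbb R^d$ be isolated, let $Y\subset X$ be finite, and let $g:X\to\mathbb R$. Some ReLU network equals $g$ on $Y$ and $0$ on $X\setminus Y$.*

## 3 Method

We (i) recall NPA and state the main theorem, (ii) choose functions that satisfy it, (iii) pass to disconnected graphs, (iv) replace the functions by networks, and (v) treat symmetric merge functions.

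### 3.1 The Algorithm

**Algorithm 1** (NPA, from [1, Algorithm 2]). The input is a graph $G$, sort functions $s_e(\cdot,G)$ on edges and $s_v(\cdot,G)$ on nodes, and four functions

$$h_{init}:\mathbb N_+\to\mathbb R^{d_v},\qquad c_{init}:\mathbb R^{d_v}\to\mathbb R^{d_c-1},$$

$$r_c:\mathbb R^{2d_c+2d_v}\times\{0,1\}\to\mathbb R^{d_c},\qquad r_v:\mathbb R^{d_c+d_v}\times\{0,1\}\to\mathbb R^{d_v}.$$

As in [1], a reserved symbol *zero* marks the codes of single nodes and never ends an output of $r_c$.

1. Make each node $v$ a *piece*, with *name* $h(v)=h_{init}(l(v))$ and *code* $c(v)=(c_{init}(h(v)),\mathit{zero})$.
2. For each edge in $s_e$-order, with ends $u,w$ in $s_v$-order:
   - (a) Let $S_1\ni u$ and $S_2\ni w$ be the current pieces, and put $\delta=\mathbb 1_{S_1=S_2}$.
   - (b) Replace them by the piece $S=(S_1\cup S_2)+\{u,w\}$.
   - (c) Set $c(S)=r_c\big((c(S_1),h(u)),\,(c(S_2),h(w)),\,\delta\big)$.
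   - (d) For each $v\in V(S)$, replace $h(v)$ by $r_v\big(c(S),h(v),\mathbb 1_{v\in V(S_1)}\big)$.
3. Output the multiset $W(G)$ of the codes of all pieces formed, and the multiset $C(G)$ of the codes of the final pieces.

The current pieces are always the connected components formed by the edges processed so far, since this holds initially and step (b) preserves it. In particular, $S_1$ and $S_2$ are equal or disjoint. A name changes only when its piece is replaced, so each piece $S$ has a single naming $h_S$ for as long as it is current.

Fix the four functions and any collection of runs, on any graphs and with any sort functions. The hypotheses of [1, Theorem 8] are the following.

- **(I)** The functions $h_{init}$, $c_{init}$ and $r_c$ are injective. We need this only on the arguments that occur in the runs.
- **(U)** Names are unique within a piece: every $h_S$ is injective.
- **(X)** If two pieces have the same code, and a node of each receives the same name in step (d), then these two nodes had the same name just before that step.

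Under (U), define the *named copy* $\widehat S=h_S(S)$.

**Theorem 1 (Main theorem).** *Assume (I) and (U). For any pieces $S,S^*$, from the same run or from different runs,*

$$c(S)=c(S^*)\quad\Longrightarrow\quad\widehat S=\widehat{S^*}.$$

*In particular $S\simeq S^*$, so the codes of NPA are iso-injective.*

The key is that the indicator in step (d) equals $1$ on $S_1$ and $\delta$ on $S_2$. Both renamings can therefore be read from the code, along with the two earlier codes and the ends of the new edge. Appendix B.1 writes this as one formula. Hypothesis (X) is not used.

### 3.2 Existence of Required Functions

Take names in $D=\{2^{-k}:k\in\mathbb N_+\}$ and codes in $K=D\times\{0,1\}$, with $\mathit{zero}=0$. Choose *any* injections

$$h_{init}:\mathbb N_+\to D,\qquad c_{init}:D\to D,$$

$$r_c:(K\times D)^2\times\{0,1\}\to D\times\{1\},\qquad r_v:K\times D\times\{0,1\}\to D.$$

They exist because their domains are countable. No run evaluates them outside these domains.

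**Theorem 2 (Existence).** *These functions satisfy (I), (U) and (X) on all runs. Hence their codes are iso-injective, whatever the sort functions.*

### 3.3 Corollaries

Pieces are connected, but the outputs of NPA also identify disconnected graphs.

**Corollary 1.** *Under (I) and (U), each of $C(G)=C(H)$ and $W(G)=W(H)$ implies $G\simeq H$.*

To turn a multiset into a number we use the digit encoding of [8, 9]. Fix an integer $N\ge2$ and an injection $\nu:K\to\mathbb N_+$, and put $f_3(c)=N^{-\nu(c)}$.

**Lemma 2.** *A multiset $M$ of fewer than $N$ elements of $K$ is determined by $\sum_{c\in M}f_3(c)$.*

### 3.4 Use of Neural Networks

**Theorem 3 (Universal approximation).** *Let $b\in\mathbb N_+$ and $\varepsilon>0$.*

*(a) For $f_3$ and for each function of Section 3.2, there is a ReLU network that is exact on all arguments arising from $\mathcal G_b$ and has error at most $\varepsilon$ on all arguments arising from $\mathcal G$.*

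*(b) Use these networks, with $N=b+1$. For every real function $F$ on isomorphism classes, there is a ReLU network $\varphi$ such that every run on every $G\in\mathcal G_b$ satisfies*

$$\varphi\Big(\sum_{c\in C(G)}f_3(c)\Big)=F([G]).$$

Part (a) gives [1, Theorem 10]. As $b\to\infty$, the models in part (b) converge to $F$ pointwise on $\mathcal G$. As in [1], no single finite network is claimed to be iso-injective on all of $\mathcal G$.

### 3.5 Sorting and Symmetric Merges

Call $r_c$ *symmetric* if $r_c(p,q,\delta)=r_c(q,p,\delta)$. Under the unordered reading, (I) becomes:

- **(I′)** The functions $h_{init}$ and $c_{init}$ are injective, and $r_c$ is symmetric and injective as a function of $(\{p,q\},\delta)$.

Consider two trees on $\{1,\dots,5\}$, with all labels $1$, with $s_v(v,\cdot)=v$, and with edges processed in the order shown:

$$G:\ \{1,2\},\{3,4\},\{1,4\},\{1,5\},\qquad H:\ \{1,2\},\{3,4\},\{2,3\},\{1,5\}.$$

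They are not isomorphic, since $G$ has a node of degree three and $H$ is a path.

**Theorem 4.**

*(a) If $r_c$ is symmetric, these two runs produce the same sequence of codes, whatever $h_{init}$, $c_{init}$ and $r_v$ are. Moreover, (I′), (U) and (X) can hold together on all runs, so they do not imply iso-injectivity.*

*(b) Assume (I′), and fix any edge order for each input graph. There is a sort function $s_v$ such that, if the resulting runs satisfy (U), their codes are iso-injective.*

The proof in [1] exchanges the roles of $S_1$ and $S_2$ in one run when the two pairs match crosswise. That exchange loses generality, because step (d) treats $S_1$ and $S_2$ differently. By part (a), no condition on $r_v$ can compensate for this. One must either let $r_c$ see the order, as in Theorem 1, or restrict the sorting, as in part (b).

## 4 Discussion

An NPA code determines its subgraph together with the names of the nodes. This statement is stronger than iso-injectivity and easier to carry through an induction. With it, the existence theorem needs only injections between countable sets.

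Both the explicit merge function and the tree-LSTM equations printed in [1] are symmetric, so Theorem 4(a) applies to them. This does not affect the accuracies measured there. We have not tested whether an ordered merge function learns better.

## References

[1] R. Brüel-Gabrielsson. Universal function approximation on graphs. *NeurIPS*, 2020. arXiv:2003.06706.

[2] B. Courcelle, J. Engelfriet, and G. Rozenberg. Handle-rewriting hypergraph grammars. *Journal of Computer and System Sciences*, 46:218–270, 1993.

[3] B. Courcelle and S. Olariu. Upper bounds to the clique width of graphs. *Discrete Applied Mathematics*, 101:77–114, 2000.

[4] G. Dasoulas, L. Dos Santos, K. Scaman, and A. Virmaux. Coloring graph neural networks for node disambiguation. arXiv:1912.06058, 2019.

[5] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

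[6] R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019. arXiv:1903.02541.

[7] E. Wanke. $k$-NLC graphs and polynomial algorithms. *Discrete Applied Mathematics*, 54:251–266, 1994.

[8] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019. arXiv:1810.00826.

[9] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

# Appendices

## A Theory

**Proof of Lemma 1.** Since $Y$ is a finite set of isolated points, there is $\rho>0$ with $\|x-a\|_1\ge\rho$ for all $a\in Y$ and $x\in X\setminus\{a\}$. The function

$$x\mapsto\sum_{a\in Y}g(a)\,\mathrm{ReLU}\big(1-\|x-a\|_1/\rho\big)$$

has the required values. It is a ReLU network because $|z|=\mathrm{ReLU}(z)+\mathrm{ReLU}(-z)$. ∎

## B Method

### B.1 The Algorithm

**Proof of Theorem 1.** Let $c=c(S)=c(S^*)$. We use induction on the number of edges of $S$.

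If $c$ ends in *zero*, both pieces are single nodes without edges. They have the same name because $c_{init}$ is injective, and then the same label because $h_{init}$ is injective.

Otherwise both pieces were formed in step 2. Since $r_c$ is injective, they were formed from the same argument $((c_1,x),(c_2,y),\delta)$. By induction, $\widehat{S_1}=\widehat{S_1^*}$ and $\widehat{S_2}=\widehat{S_2^*}$. Put $f_t=r_v(c,\cdot,t)$. Step (d) applies $f_1$ to the names in $S_1$ and $f_\delta$ to the names in $S_2$, so

$$\widehat S=\Big(f_1(\widehat{S_1})\cup f_\delta(\widehat{S_2})\Big)+\{f_1(x),f_\delta(y)\}.$$

By (U) no two nodes are identified here, so the two graphs in the union are renamings, disjoint if $\delta=0$ and equal if $\delta=1$. The same formula, with the same right-hand side, gives $\widehat{S^*}$. Hence $S\simeq\widehat S=\widehat{S^*}\simeq S^*$. ∎

### B.2 Existence of Required Functions

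**Proof of Theorem 2.** Condition (I) holds by choice, and (X) holds because $r_v$ is injective. Condition (U) is trivial for single nodes. Suppose two nodes of a new piece receive the same name. Since $r_v$ is injective, they have the same indicator, so both lie in $S_1$ or both lie in $S_2$. They also have the same old name, so by induction they coincide. This proves (U), and Theorem 1 applies. ∎

### B.3 Corollaries

**Proof of Corollary 1.** The final pieces are the components of the input. If $C(G)=C(H)$, pair off components with equal codes and apply Theorem 1 to each pair.

It remains to recover $C(G)$ from $W(G)$. Every non-final piece is replaced exactly once. By (I), each entry of $W(G)$ that does not end in *zero* determines the values $c_1,c_2,\delta$ that produced it. For each such entry, list $c_1$, and also $c_2$ if $\delta=0$. Subtracting this list from $W(G)$ leaves $C(G)$. ∎

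**Proof of Lemma 2.** All multiplicities are less than $N$. The multiplicity of $c$ is therefore digit number $\nu(c)$ in the terminating base-$N$ expansion of the sum. ∎

### B.4 Use of Neural Networks

**Proof of Theorem 3.** (a) The last coordinate of $r_c$ is constant and can be output exactly. Let $g:X\to\mathbb R$ be its first coordinate, or one of the other four functions. Every point of $X$ is isolated, since $X$ is a finite product of copies of $\mathbb N_+$, $D$ and $\{0,1\}$. Also, $g$ is an injection into a positive sequence that tends to $0$, so $g>\varepsilon$ at only finitely many points. Let $Y$ consist of these points and the arguments that arise from $\mathcal G_b$, under all orders of edges and of their ends. Then $Y$ is finite, and Lemma 1 gives the network.

(b) By (a), the networks reproduce every run on $\mathcal G_b$ step by step. The sums $\sum_{c\in C(G)}f_3(c)$ from these runs form a finite set $Z$. Since $|C(G)|<N$, Lemma 2 and Corollary 1 show that each $z\in Z$ comes from just one class $[G]$. Put $g(z)=F([G])$ and apply Lemma 1 with $X=Y=Z$. ∎

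### B.5 Sorting and Symmetric Merges

**Proof of Theorem 4.** (a) The first two edges are processed identically in both runs. The pieces on $\{1,2\}$ and $\{3,4\}$ then have a common code $\gamma$, and the names are $h(1)=h(3)=\alpha$ and $h(2)=h(4)=\beta$ for some $\alpha,\beta$. The third edge gives the code

$$r_c((\gamma,\alpha),(\gamma,\beta),0)\ \text{ in } G,\qquad r_c((\gamma,\beta),(\gamma,\alpha),0)\ \text{ in } H.$$

These are equal by symmetry. In both runs $V(S_1)=\{1,2\}$, so every node receives the same name in $G$ as in $H$. The last edge is $\{1,5\}$ in both runs, so the last codes agree too.

To satisfy (I′), take the functions of Section 3.2 and sort the two pairs lexicographically before applying $r_c$. Conditions (U) and (X) still hold, since their proof in B.2 uses only the injectivity of $r_v$.

(b) First run NPA while ordering the ends $u,w$ of each edge so that $(c(S_1),h(u))\le(c(S_2),h(w))$ lexicographically, breaking ties arbitrarily. By (I′), $r_c$ is injective on such arguments. Theorem 1 therefore applies to these runs whenever they satisfy (U).

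It remains to obtain the same codes and names from a sort function $s_v(\cdot,G)$. The edges with $\delta=0$ form a forest, so directing each from $u$ to $w$ creates no cycle. Let $s_v(\cdot,G)$ be a topological order of this directed forest. It orders the ends of those edges as required. For an edge with $\delta=1$ the order has no effect, since $r_c$ is symmetric and every indicator in step (d) equals $1$. The two runs therefore agree at every step. ∎
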